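# The Price of Incentive Compatibility on Discrete Type Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Programs that search for dominant strategy incentive compatible (DSIC) mechanisms usually work with a finite list of types for each agent. Lundy and Fu (2020) asked whether the resulting mechanism extends to the convex hull of the list. We ask how much of the cost of incentives such a list can reveal. We study makespan minimization on $n$ unrelated machines, where a job may be given to more than one machine. Every DSIC allocation rule extends in this setting.

With at most $k$ types per machine, there is always a randomized DSIC mechanism with approximation ratio $2k+1$, and a deterministic one with ratio $O(k^2)$, for any number of machines and jobs. The first bound is tight up to a logarithmic factor when $k\le n$. If jobs may not be duplicated, we achieve makespan $kD$ whenever the optimum is at most a given bound $D$. These guarantees need not survive on the convex hull. Two types per machine always admit ratio $2$ on the hull, whereas three can force ratio $\Omega(n^{1/4}/\log n)$ there, even with randomization and duplication.

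## 1 Introduction

Automated mechanism design (Conitzer and Sandholm 2002) replaces each agent's type space by a finite list and optimizes subject to incentive constraints on that list. The program returns a mechanism, together with a number that says how good the mechanism is.

Lundy and Fu (2020) examined the mechanism. They showed that a DSIC allocation rule on a finite type space $T$ may have no DSIC extension to the convex hull $\mathrm{Conv}(T)$. They also showed that an extension exists whenever the feasible set is downward closed or, more generally, single swap feasible. Their extension disregards the objective once two agents report new types, so it says nothing about the number.

We examine the number for a problem that they single out, the scheduling problem of Nisan and Ronen (2001). Each of $n$ machines privately knows its processing times, and the designer wants a small makespan. When all processing times are possible, incentives cost a factor linear in $n$. A program that sees only a few types need not see this cost.

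**Questions we study.** Suppose each machine has at most $k$ types, which are otherwise arbitrary. How large can the best DSIC approximation ratio be? Does a guarantee obtained on $T$ imply any comparable guarantee on $\mathrm{Conv}(T)$?

To separate these questions from the existence of extensions, our main model lets a job be run on several machines. This *duplication* never improves the optimum, but it makes the feasible set single swap feasible. Lower bounds that allow duplication also hold without it.

**Our Results.** With duplication, we answer the first question for randomized mechanisms up to a logarithmic factor. Let $s=\min(n,k)\ge2$. The best ratio on a worst-case type space lies between
$$\frac{s}{144\log s}\qquad\text{and}\qquad 2s+1 .$$
The upper bound combines the ratio $n$ of VCG with a new mechanism of ratio $2k+1$. A deterministic version has ratio $2k^2+k+1$ (Theorem 2). Thus a program over $k$ types per machine can never report a ratio worse than $2k+1$, whichever types are listed. Conversely, $O(n)$ well-chosen types already force a nearly linear ratio (Theorem 3).

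Without duplication our upper bounds are more limited. Given a bound $D$, a deterministic mechanism finishes by time $kD$ whenever the optimum is at most $D$ (Theorem 1). We do not know whether $D$ can be dispensed with for $k\ge3$.

The second question has a negative answer from three types onward. With two types per machine, ratio $2$ is achievable on the whole hull, without duplication (Theorem 4). With three, there are type spaces on which VCG has ratio at most $2$, while every DSIC mechanism on the hull has ratio $\Omega(n^{1/4}/\log n)$, even with randomization and duplication (Theorem 5).

Our results concern existence. We make no claim about running time.

### 1.1 Related Works

Dobzinski, Fu and Kleinberg (2015) showed that DSIC mechanisms extend when types are single dimensional. Hart and Nisan (2026) describe the extreme extensions of a single-agent mechanism. Our subject is the performance achievable before and after extension.

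On the unrestricted scheduling domain, the best deterministic ratio is $n$ (Christodoulou, Koutsoupias and Kovács 2023). Anastasiadis et al. (2026) and Wang, Xu and Zhang (2026) proved a lower bound of $(n+1)/2$ for mechanisms that are truthful in expectation. Theorem 3 is weaker than this by a logarithmic factor, but it uses only $O(n)$ types per machine and allows duplication.

Constant ratios are known for structured domains. These include related machines (Archer and Tardos 2001), two-valued processing times (Lavi and Swamy 2009), and certain single-bit domains (Auletta, Christodoulou and Penna 2015). We know of no earlier bound in terms of the number of types alone.

We borrow several ideas. The mechanism of Theorem 1 is an affine minimizer. In Theorem 2 each machine trades its own load against the makespan of the others, as the root does in the Hybrid Mechanism of Christodoulou, Koutsoupias and Kovács (2021). Theorem 4 adapts the lexicographic rule of Archer and Tardos. Averaging over symmetric machines is a familiar device in lower bounds; see Mu'alem and Schapira (2018).

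## 2 Preliminaries

There are $n\ge2$ machines and a finite set $J$ of jobs. Machine $i$ has a private type $t_i\in T_i\subseteq\mathbb R_+^J$, and its *load* on a set $X$ of jobs is $t_i(X)=\sum_{j\in X}t_{ij}$. We write $T=\prod_iT_i$. Logarithms are to base $2$.

**Covers and schedules.** A *cover* is a tuple $(X_1,\dots,X_n)$ of sets with union $J$. It is a *schedule* if the sets are disjoint. Its makespan is $\max_it_i(X_i)$. The least makespan is the same for covers and for schedules, and is denoted $\mathrm{OPT}(t)$.

**Mechanisms.** A mechanism maps reports to a possibly random cover and to payments. It is *without duplication* if it outputs only schedules. A machine's *net cost* is its expected load minus the expected payment it receives. The mechanism is *DSIC* if, for all reports of the others, the truth minimizes net cost. Expectations are over the mechanism's randomness, as in Lundy and Fu.

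The mechanism has *ratio* $\rho$ if its expected makespan is at most $\rho\,\mathrm{OPT}(t)$ at every profile $t$ of its domain. Adding a large constant to the payments makes any of our mechanisms individually rational on $\mathrm{Conv}(T)$ or $T$, whichever it is designed for.

**Extensions.** A feasible set is *single swap feasible* if each agent has a feasible outcome that stays feasible when her part is replaced by her part of any other feasible outcome. Theorem 2 of Lundy and Fu states that every DSIC allocation rule on $T$ then extends to one on $\mathrm{Conv}(T)$. Covers satisfy the condition: take the cover in which every machine runs every job. To match their sign convention, regard $t_{ij}$ as the value of being excused from job $j$.

**Net costs.** Fix a DSIC mechanism with ratio $\rho$, a machine $i$, and reports $t_{-i}$. For a type $a$, let $u(a)$ be the truthful net cost, and let $x(a)$ be the vector of probabilities with which $i$ runs the jobs.

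**Lemma 1.** *Let $a\le b$ coordinatewise. Then $u(b)-u(a)\ge\langle b-a,x(b)\rangle\ge0$. If also $b\le2a$, then $u(b)-u(a)\le\rho\,\mathrm{OPT}(a,t_{-i})$.*

*Proof.* The incentive constraints between $a$ and $b$ read
$$\langle b-a,x(b)\rangle\le u(b)-u(a)\le\langle b-a,x(a)\rangle .$$
If $b\le 2a$, the right side is at most the expected load $\langle a,x(a)\rangle$. ∎

## 3 DSIC Guarantees on Discrete Type Spaces

We begin with the case in which the designer knows the scale of the optimum. The proof is in the supplementary material.

**Theorem 1.** *Let $|T_i|\le k$ for all $i$, and let $D>0$. There is a deterministic DSIC mechanism without duplication whose makespan is at most $kD$ at every $t\in T$ with $\mathrm{OPT}(t)\le D$.*

An approximation ratio must hold at all scales at once, and a single machine's report can change the scale. Our main result overcomes this using duplication.

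**Theorem 2.** *Let $|T_i|\le k$ for all $i$, and allow duplication.*

*(a) There is a randomized DSIC mechanism on $T$ whose makespan is at most $(2k+1)\,\mathrm{OPT}(t)$ in every realization.*

*(b) There is a deterministic DSIC mechanism on $T$ with ratio $2k^2+k+1$.*

**Theorem 3.** *Let $n,k\ge2$ and $s=\min(n,k)$. There is a type space with $n$ machines and at most $k$ types per machine on which every DSIC mechanism has ratio at least $s/(144\log s)$, even with randomization and duplication.*

### 3.1 Existence of good mechanisms

Each machine will propose a schedule and run its own part of it. It pays a fee that grows with the load it asks of the others. It is also offered, at posted prices, the jobs that the least demanding of the other proposals would give it. That proposal depends on the machine's own report, so we make the offer for all of its possible reports at once. This costs the factor $k$.

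Proposals and offers depend on each other. We resolve the circularity with an equilibrium of an auxiliary game, fixed before any report is made.

**The auxiliary game.** The players are the pairs $(i,t)$ with $i\in[n]$ and $t\in T$. Player $(i,t)$ chooses a schedule $S^{i,t}$, its *proposal*. For this player, the *scale* of a schedule $S$ is
$$\lambda(S)=\max_{l\ne i}t_l(S_l).$$
The player also faces a fee $\phi(S)$, specified below. Both $\lambda$ and $\phi$ depend on the player only through $i$ and $t_{-i}$.

Fix $i$ and $t_{-i}$. For each $b\in T_i$, consider the players $(l,(b,t_{-i}))$ with $l\ne i$. Select the one whose proposal has the least scale, breaking ties by the index $l$. Let $H_b$ be the set of jobs that this proposal gives to machine $i$. The sets $H_b$ depend only on $t_{-i}$ and on the actions of players belonging to other machines.

Given a schedule $S$, call $b$ *active* if $b(H_b)\le\lambda(S)$. A job $j\notin S_i$ is *offered* if it lies in $H_b$ for some active $b$. Its price is
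$$\pi_j=\max\{b_j:\ b\text{ active},\ j\in H_b\}.$$
The prices of the offered jobs sum to at most $k\lambda(S)$. Hence the *rent* of a type $a$ satisfies
$$r_a(S):=\sum_{j\text{ offered}}\max(\pi_j-a_j,0)\in[0,k\lambda(S)].\tag{1}$$
The cost of action $S$ to player $(i,(a,t_{-i}))$ is
$$a(S_i)+\phi(S)-r_a(S).\tag{2}$$
This is a finite game, so it has an equilibrium in mixed strategies (Nash 1950).

**The mechanism.** Fix an equilibrium. Given reports $t$, draw the actions of all players independently from it. With $S=S^{i,t}$, machine $i$ runs $S_i$ and every offered job $j$ with $t_{ij}\le\pi_j$. It receives the prices of those offered jobs, less the fee $\phi(S)$.

**Lemma 2.** *For any fees and any equilibrium, the mechanism is DSIC and outputs a cover. The load of machine $i$ is at most $t_i(S_i)+k\lambda(S)$, where $S=S^{i,t}$.*

*Proof.* Let machine $i$ have type $a$. If it reports $a$, its net cost is the equilibrium cost of player $(i,(a,t_{-i}))$.

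If it reports $a'$, its proposal $S$ is drawn from the mixed action of player $(i,(a',t_{-i}))$, independently of the sets $H_b$. The distribution of those sets is unchanged. It then takes some of the offered jobs and earns at most $r_a(S)$ from them. Its net cost is therefore at least what player $(i,(a,t_{-i}))$ would incur by deviating to that mixed action. This is at least the equilibrium cost, so the mechanism is DSIC.

Next, let $l$ be the machine whose proposal $S^*=S^{l,t}$ has the least scale, with ties broken by index. Machine $l$ runs $S_l^*$. For any $i\ne l$ we have $H_{t_i}=S_i^*$. Moreover, $t_i(S_i^*)$ is at most the scale of $l$'s proposal, which is at most the scale of $i$'s proposal. So $t_i$ is active. Each job $j\in S_i^*$ is then either in $i$'s own part or offered at a price of at least $t_{ij}$. Thus every machine runs its part of $S^*$, and the output is a cover.

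Finally, the offered jobs that $i$ runs take no longer than their prices, which sum to at most $k\lambda(S)$. ∎

*Proof of Theorem 2(a).* Take $\phi(S)=2k\lambda(S)$. By (1) and (2), the expected cost of an action $S$ to player $(i,t)$ is at least $t_i(S_i)+k\lambda(S)$. Proposing an optimal schedule costs at most $(2k+1)\,\mathrm{OPT}(t)$. Every action in the support of the equilibrium is a best response, and so satisfies
$$t_i(S_i)+k\lambda(S)\le(2k+1)\,\mathrm{OPT}(t).$$
Lemma 2 completes the proof. ∎

To remove the randomness, we choose fees under which the rents cannot affect any player's choice.

**Lemma 3.** *Fix $i$ and $t_{-i}$. There are fees with $k\lambda(S)\le\phi(S)\le(2k^2+k)\lambda(S)$ and the following property. Write $c_a(S)=a(S_i)+\phi(S)$. Each $a\in T_i$ has a schedule $S^a$ such that*
$$c_a(S)\ge c_a(S^a)+k\lambda(S)\qquad\text{for all }S\ne S^a.\tag{3}$$

*Proof.* Set the fees in nondecreasing order of scale, maintaining (3) among the schedules processed so far. The first schedule $S$ gets the fee $k\lambda(S)$ and serves as $S^a$ for all $a$.

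For each later schedule $S$, choose $\phi(S)$ in the permitted range so that
$$|c_a(S)-c_a(S^a)|\ge k\lambda(S)\qquad\text{for every }a\in T_i.$$
Each type excludes an open interval of length $2k\lambda(S)$. At most $k$ such intervals cannot cover a closed interval of length $2k^2\lambda(S)$, so a fee exists.

If $c_a(S)\ge c_a(S^a)+k\lambda(S)$, keep $S^a$. Otherwise every earlier schedule $S'$ satisfies
$$c_a(S')\ge c_a(S^a)\ge c_a(S)+k\lambda(S)\ge c_a(S)+k\lambda(S'),$$
and we replace $S^a$ by $S$. ∎

*Proof of Theorem 2(b).* Use the fees of Lemma 3. By (1) and (3), the action $S^a$ minimizes (2) whatever the other players do. These actions form a pure equilibrium, so the mechanism is deterministic.

By Lemma 2, a machine of type $a$ has load at most $a(S_i^a)+k\lambda(S^a)\le c_a(S^a)$. By (3), this is at most the value of $c_a$ on an optimal schedule, which is at most $(2k^2+k+1)\,\mathrm{OPT}(t)$. ∎

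### 3.2 Non-existence of much better mechanisms

We construct a gadget in which one machine passes through $d$ types. At each of them it ties with a different machine for one job, and the mechanism cannot tell the two apart. The jobs it wins make its net cost rise by a constant times $d$. A good approximation ratio permits no such rise.

Let $d\ge32$ be a power of two, and set
$$g=d+1,\qquad R=8d^2,\qquad \eta=\frac{2^{-g}}{2d}.$$

**The gadget.** There are $g$ machines, and one job for every set $C$ of at least two of them. The *level* of $C$ is $g+1-|C|\in\{1,\dots,d\}$. A machine has *shape* $f$ if it needs time $f(\ell)$ for each level-$\ell$ job that contains it, and time $R$ for every other job of the gadget.

We use two *ladders* of shapes $f_0\le f_1\le\dots\le f_d$:

- In the *step ladder*, $f_p(\ell)$ equals $R$ for $\ell<p$, equals $1$ for $\ell=p$, and equals $\eta$ for $\ell>p$.
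- In the *geometric ladder*, $f_p(\ell)=R^{p-\ell}$.

Both satisfy $f_p(p)=1$ and $f_{p-1}(p)\le1/R$. They also satisfy $f_p(\ell)\ge R$ for $\ell<p$, and $f_p(\ell)\le\eta+R^{p-\ell}$ for $\ell>p$. The next two lemmas hold for either ladder.

A *line-up* names one machine the *root* and places the others bijectively in positions $1,\dots,d$. The machine in position $p$ has shape $f_p$. The *critical job* $C_\ell$ consists of the root and the machines in positions $\ell,\dots,d$. It has level $\ell$.

**Lemma 4.** *In any line-up, the non-critical jobs can be scheduled without the root with makespan at most $1/d$. All jobs of the gadget can be scheduled without the root with makespan at most $2$.*

*Proof.* Let $C$ be a non-critical job of level $\ell$. Give it to its non-root member in the lowest position, say $p$. If $p\ge\ell$, then $C\subseteq C_\ell$, and equality would follow because the two sets have the same size. So $p=\ell-h$ for some $h\ge1$.

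The set $C$ arises from $C_p$ by deleting $h$ machines. For given $p$ and $h$ there are at most $g^h$ such jobs. The load in position $p$ is therefore at most
$$2^g\eta+\sum_{h\ge1}(g/R)^h\le\frac1{2d}+\frac{2g}{R}\le\frac1d .$$
For the second claim, also give $C_\ell$ to the machine in position $\ell$, which needs time $1$. ∎

A *contest* is a line-up together with a position $p\in\{1,\dots,d\}$, where the root also has shape $f_p$. The *contestants* are the root and the machine in position $p$. Each needs time $1$ for the *contested job* $C_p$. Every other machine of the gadget needs at least $R$.

The gadget may be part of a larger instance. In that case we hold fixed all processing times that involve an outside machine or an outside job.

**Lemma 5.** *Suppose that, in a uniformly random contest, a DSIC mechanism gives the contested job to at least one contestant with probability at least $3/4$. Then in some line-up the root's net costs satisfy $u(f_d)-u(f_0)\ge d/3$.*

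*Proof.* For a line-up $L$, let $y_{L,p}$ be the probability that the root runs $C_p$ in the contest $(L,p)$. Lemma 1 gives
$$u(f_p)-u(f_{p-1})\ge(1-1/R)\,y_{L,p}.$$
Exchanging the root with the machine in position $p$ is a bijection on line-ups. It preserves the type profile of the contest and the job $C_p$, and it exchanges the contestants. Hence the average of $y_{L,p}$ over all $L$ and $p$ is at least $3/8$.

Summing over $p$, the average of $u(f_d)-u(f_0)$ over line-ups is at least $(1-1/R)\cdot3d/8\ge d/3$. ∎

*Proof of Theorem 3.* For $s<96$ the claimed bound is below $1$. Otherwise let $d$ be the largest power of two with $3d\le s$. Then $d\ge32$ and $d>s/6$.

Use one gadget with the step ladder. The remaining machines have a single type, with time $R$ for every job. Each gadget machine may have any of the shapes $f_1,\dots,f_d$, or any constant shape
$$\beta\in\{\eta,2\eta,4\eta,\dots,R\}.$$
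Note that $f_0$ is the constant $\eta$. The number of types is $2d+6+3\log d\le3d\le k$.

Consider a DSIC mechanism with ratio $\rho$. We show that $\rho\ge d/(24\log d)$, which implies the theorem. We may assume $\rho\le d$.

In a contest, $\mathrm{OPT}\le2$ by Lemma 4. By Markov's inequality, a non-contestant runs the contested job with probability at most $2\rho/R\le1/4$. Some machine must run it, so Lemma 5 applies. Fix the line-up it provides. Since $f_d\le R$, Lemma 1 gives
$$u(R)-u(\eta)\ge u(f_d)-u(f_0)\ge d/3.\tag{4}$$

Now let the root have constant shape $\beta$. Lemma 4 gives $\mathrm{OPT}\le2$. Giving all critical jobs to the root shows also that $\mathrm{OPT}\le d\beta+1/d$. We add these bounds over the constants $\beta<R$:

- The $d+3$ values $\beta\le1/d$ contribute at most $2+(d+3)/d\le4$.
- The other $3\log d+2$ values contribute at most $2$ each.

Applying Lemma 1 to each doubling of $\beta$ yields
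$$u(R)-u(\eta)\le\rho\,(6\log d+8)\le8\rho\log d.$$
Together with (4), this gives $\rho\ge d/(24\log d)$. ∎

## 4 Convex Hull Gap

With duplication, every mechanism of Theorem 2 extends to $\mathrm{Conv}(T)$. We now ask whether any mechanism on the hull has a comparable ratio. For two types the answer is yes, as we prove in the supplementary material.

**Theorem 4.** *If $|T_i|\le2$ for all $i$, there is a deterministic DSIC mechanism without duplication that has ratio $2$ on $\mathrm{Conv}(T)$.*

**Theorem 5.** *For all large $n$ there is a type space $T$ with $n$ machines and $|T_i|\le3$ such that:*

*(a) VCG, which uses no duplication, has ratio at most $2$ on $T$;*

*(b) every DSIC mechanism on $\mathrm{Conv}(T)$ has ratio $\Omega(n^{1/4}/\log n)$, even with randomization and duplication.*

The geometric ladder lies on a line, so it fits inside a triangle. However, its ends are $d\log R$ doublings apart, which is too many for the previous proof. We give the root a second parameter that makes the optimum small, and traverse the ladder again at that smaller scale.

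*Proof.* Let $d$ be the largest power of two with $d^3(d+1)+1\le n$, and let $M=R^{d+1}$. Take $d^3$ disjoint gadgets. Add a machine $z$ with a single type, which needs time $1/d^2$ for every job. Any remaining machines have a single type with time $M$ for every job.

A gadget machine has *parameters* $(\alpha,\gamma)$ if it has shape $\ell\mapsto\alpha R^{-\ell}$ in its own gadget and needs time $\gamma$ for each job of every other gadget. Its three types have parameters $(0,0)$, $(M,0)$ and $(0,M)$. Types are affine in the parameters, so the hull contains all parameters in $[0,R^d]\times[0,R]$. The shape $f_p$ of the geometric ladder corresponds to $\alpha=R^p$.

(a) VCG gives each job to a fastest machine. At a profile in $T$, let $N$ be the number of jobs for which no machine has time zero. These go to $z$, so the makespan is $N/d^2$.

The members of such a job all have type $(M,0)$, and so have time zero on every other gadget. Hence all $N$ jobs lie in one gadget, and $N\le2^g$. Each takes time at least $R$ on that gadget's machines, and time $M\ge N/d^2$ on the other machines except $z$.

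If an optimal schedule runs one of them on those other machines, VCG is optimal. Otherwise $N\le(d^2+g/R)\,\mathrm{OPT}\le2d^2\,\mathrm{OPT}$.

(b) Consider a DSIC mechanism on the hull with ratio $\rho$. We show that $\rho\ge d/(54\log d)$, and may assume $\rho\le d/20$.

Put each gadget in an independent, uniformly random contest, with $\gamma=R$ for all gadget machines. Then $\mathrm{OPT}\le2$ by Lemma 4. So the expected number of jobs run by $z$ is at most $2\rho d^2\le d^3/10$. Some gadget therefore has its contested job run by $z$ with probability at most $1/10$.

Every other non-contestant needs time at least $R$ for that job. The probability that any of them runs it is at most $2\rho/R\le1/10$. We can thus fix the contests in the other gadgets so that Lemma 5 applies to this one. For the root of the resulting line-up, write $u(\alpha,\gamma)$ for the net cost. Then
$$u(R^d,R)-u(1,R)\ge d/3.\tag{5}$$

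Whatever the root's parameters, $\mathrm{OPT}\le2$. When its second parameter is $\gamma_0=d^{-5}$, we have $\mathrm{OPT}\le1/d$, by the following schedule:

- The root runs the critical jobs of all other gadgets, of which there are at most $d^4$.
- Machine $z$ runs the $d$ critical jobs of the root's gadget.
- All non-critical jobs are scheduled as in Lemma 4.

Starting from $(1,\gamma_0)$, double $\alpha$ until it reaches $R^d$. This takes $d\log R$ steps, and by Lemma 1 each raises $u$ by at most $\rho/d$. Then double $\gamma$ until it reaches $R$. This takes $7\log d+3$ steps, and each raises $u$ by at most $2\rho$.

Lemma 1 also gives $u(1,\gamma_0)\le u(1,R)$. Therefore
$$u(R^d,R)-u(1,R)\le\rho\log R+2\rho\,(7\log d+3)\le18\rho\log d.$$
With (5), this gives $\rho\ge d/(54\log d)$. Since $d=\Theta(n^{1/4})$, the theorem follows. ∎

## 5 Conclusion and Future Work

In scheduling with duplication, a list of $k$ types per machine can exhibit a cost of incentives of at most $2k+1$. For $k\le n$, some lists come within a logarithmic factor of this. The true cost on the convex hull is not bounded by any function of $k$, although every DSIC rule on the list extends. Extensibility alone therefore does not justify trusting the value of a discretized program.

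The main question we leave open is whether a ratio depending only on $k$ is possible without duplication. Theorem 1 shows that the only obstacle is the unknown scale of the optimum, and Theorem 4 settles $k=2$.

It also remains to close the logarithmic gap for randomized mechanisms, and to decide whether deterministic mechanisms with duplication can achieve ratio $O(k)$.

## A Supplementary Material

### A.1 Proof of Theorem 1

A *plan* is a schedule in which each set $X_i$ is divided into a part $X_{i,0}$ and parts $X_{i,b}$ for $b\in T_i$, subject to $b(X_{i,b})\le D$. The set of plans is nonempty and does not depend on the reports. The mechanism chooses a plan minimizing
$$\sum_i\Big(t_i(X_i)-\sum_{b\in T_i}b(X_{i,b})\Big).\tag{6}$$
It pays machine $i$ the amount $t_i(X_i)$ minus the value of (6), which depends only on the plan and on $t_{-i}$. A machine's net cost then equals (6) evaluated at its true type, so the mechanism is DSIC.

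Define the *excess* of a job $j$ to be $t_{ij}-b_j$ if $j\in X_{i,b}$, and $t_{ij}$ if $j\in X_{i,0}$. Then (6) is the total excess.

Let $t\in T$ with $\mathrm{OPT}(t)\le D$, and fix an optimal schedule $S^*$. In the chosen plan, remove every job of nonnegative excess. This empties all the parts $X_{i,t_i}$, whose jobs have excess zero. Put each removed job of $S_i^*$ into $X_{i,t_i}$.

The result is a plan, because $t_i(S_i^*)\le D$, and all the moved jobs now have excess zero. By minimality of the chosen plan, none of its jobs had positive excess. Hence
$$t_i(X_i)\le\sum_{b\in T_i}b(X_{i,b})\le kD. \qquad ∎$$

### A.2 Proof of Theorem 4

Write $t_i=(1-\theta_i)a_i+\theta_ib_i$ with $\theta_i\in[0,1]$. For a schedule $S$, let $\delta_i=b_i(S_i)-a_i(S_i)$, with positive and negative parts $\delta_i^+$ and $\delta_i^-$. The load of machine $i$ is the sum of the two nonnegative numbers
$$\min\{a_i(S_i),b_i(S_i)\}\qquad\text{and}\qquad\theta_i\delta_i^++(1-\theta_i)\delta_i^- .$$
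Sort these $2n$ numbers in decreasing order, and choose a schedule whose list is lexicographically least. In an optimal schedule all the numbers are at most $\mathrm{OPT}(t)$. The same is then true of the chosen schedule, so the ratio is at most $2$.

Fix $t_{-i}$. Let reports $\theta<\theta'$ of machine $i$ lead to schedules with values $\delta$ and $\delta'$ of $\delta_i$. There are finitely many schedules. So for a large enough integer $N$, each of the two chosen schedules minimizes the sum of $N$-th powers of the $2n$ numbers at its own profile.

Adding the two optimality inequalities gives $h(\delta')\le h(\delta)$, where
$$h(y)=(\theta'^N-\theta^N)(y^+)^N-\big((1-\theta)^N-(1-\theta')^N\big)(y^-)^N .$$
The function $h$ is strictly increasing, so $\delta'\le\delta$. Thus $\delta_i$ is a nonincreasing function $\delta(\theta)$ of the report.

On report $\theta$, pay machine $i$ its reported load plus $\int_\theta^1\delta(v)\,dv$. A machine of type $\theta$ that reports any $\theta'$ increases its net cost by
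$$\int_\theta^{\theta'}\big(\delta(v)-\delta(\theta')\big)\,dv\ge0 .$$
The mechanism is therefore DSIC. ∎
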